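\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\bb}{\mathbf b}
\newcommand{\bpsi}{\boldsymbol\psi}

\title{\Large A Dichotomy for Prescribed Breakpoints of One-Dimensional ReLU Neural Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
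\maketitle

\begin{abstract}
\noindent
A one-dimensional deep ReLU network can have exponentially more breakpoints than parameters. We determine which smooth meshes can be produced in this economical way. Let $\varphi$ be real analytic and strictly monotone, and prescribe the $N$ breakpoints $\varphi(a+kh)$. Only two cases occur. If $\varphi(x)$ is a fixed rational function of $\varphi(x+h),\ldots,\varphi(x+mh)$ for some $m$, then a network with $(\log N)^{\cO(1)}$ parameters has exactly these breakpoints. Otherwise, for almost all $(a,h)$, every network with these breakpoints has at least $N/\log_2(N+1)$ nonzero parameters, whatever its depth. The same criterion decides whether the piecewise linear interpolants of an analytic function can be represented with $N^{1/2+o(1)}$ parameters or require $N^{1-o(1)}$. We also treat explicit node sets: the $N$ Chebyshev nodes cost $\Theta(\log N)$ parameters, and the $N$ Gauss--Legendre nodes cost $\Theta(N)$.
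\end{abstract}

\section{Introduction}

This paper studies where the breakpoints of a ReLU deep neural network (ReLU DNN) with one input and one output can lie. We work with the model of Plonka, Riebe and Kolomoitsev \cite{PRK}. Given widths $n_1,\ldots,n_{L-1}$ and $n_0=n_L=1$, its output at $t\in\R$ is computed by
\begin{align}
\nonumber \mathbf F_1(t)&=t\mathbf A^{(1)}+\mathbf b^{(1)},\\
\label{DNN} \mathbf F_\ell(t)&=\mathbf A^{(\ell)}\sigma(\mathbf F_{\ell-1}(t))+t\mathbf c^{(\ell)}+\mathbf b^{(\ell)},\qquad \ell=2,\ldots,L-1,\\
\nonumber f_L(t)&=\mathbf A^{(L)}\sigma(\mathbf F_{L-1}(t))+tc^{(L)}+b^{(L)}.
\end{align}
Here $\mathbf A^{(\ell)}\in\R^{n_\ell\times n_{\ell-1}}$ and $\mathbf b^{(\ell)},\mathbf c^{(\ell)}\in\R^{n_\ell}$, and $\sigma(u)=\max\{u,0\}$ acts componentwise. The terms $t\mathbf c^{(\ell)}$ form the \emph{source channel}. If they all vanish, we call the network \emph{conventional}.

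The output is a continuous piecewise linear (CPL) spline. By a \emph{breakpoint} or \emph{knot} we always mean a point at which its slope actually changes. For a set $X\subset\R$ of $N$ points, let $\kappa(X)$ be the smallest number of nonzero parameters of a network (\ref{DNN}), of any depth and any widths, whose breakpoints include $X$. One hidden layer with $N$ neurons always suffices, and each neuron can at most double the number of linear pieces. Hence
\begin{equation}\label{trivial}
\log_2(N+1)\le\kappa(X)\le 3N.
\end{equation}

Both ends of this range have been studied. Daubechies et al.\ \cite{DDFHP} showed that deep networks of fixed width reproduce every spline with $N$ knots in $[0,1]$ using $\cO(N)$ parameters. For up to three hidden layers and under mild conditions on the widths, it is proved in \cite{PRK} that one can prescribe as many arbitrary breakpoints as there are hidden parameters modulo positive scaling. The total number of breakpoints can be exponentially larger \cite{Montufar,Serra}. The standard examples of logarithmic size rest on self-similarity or symmetry. They include the sawtooth functions \cite{Telgarsky}, the dyadic interpolants of $x^2$ \cite{Yarotsky}, self-similar functions and refinement iterates \cite{DDFHP,BG}, and, outside the network literature, the folding of regular polygons \cite{BN}. Known lower bounds for individual functions mostly rely on a restriction of the depth, see e.g.\ \cite{Arora,KM,Safran,Telgarsky}. Without such a restriction, counting linear pieces gives only the left inequality in (\ref{trivial}).

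Thus nearly all breakpoints of a deep network may depend on a few free ones, and the question is which meshes these dependent breakpoints can form. We answer it for meshes generated by an analytic function. Let $J$ be a compact interval, and let $\varphi$ be real analytic near $J$ and strictly monotone on $J$. For $N\ge2$ put
\begin{align*}
G_N&=\{(a,h):\ h>0,\ a\in J,\ a+(N-1)h\in J\},\\
X_N(a,h)&=\{\varphi(a+kh):\ k=0,\ldots,N-1\}.
\end{align*}
We say that $\varphi$ satisfies a \emph{rational recurrence} if
\begin{equation}\label{rec}
\varphi(x)=R\big(\varphi(x+h),\varphi(x+2h),\ldots,\varphi(x+mh)\big)
\end{equation}
for some $m$ and some rational function $R$ that depends neither on $x$ nor on $h$. Our main result, Theorem \ref{main}, states that
\begin{align*}
\kappa(X_N(a,h))&\le C(\log N)^{\gamma}&&\text{for all $(a,h)\in G_N$, if (\ref{rec}) holds},\\
\kappa(X_N(a,h))&\ge N/\log_2(N+1)&&\text{for almost all $(a,h)\in G_N$, otherwise}.
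\end{align*}
In the first case, the network is conventional and has no further breakpoints. There is no intermediate behavior. If the second bound fails for a single $N$ on a set of grids of positive measure, then the first bound holds for all $N$ and all grids. The first case contains $\cos x$, $\tanh x$, $x+e^x$, $e^{-x^2}$ and the elliptic functions. The second contains $\sqrt x$, $\log x$ and $\arctan x$. With prescribed function values, the same criterion separates the sizes $N^{1/2+o(1)}$ and $N^{1-o(1)}$, see Theorem \ref{values}. As in \cite{PRK}, all results concern exact placement of the knots. They are not statements about approximation with a fixed tolerance.

The lower bound adapts the dimension argument of Shoup and Smolensky \cite{SS}, which continues work on polynomials with algebraic coefficients such as \cite{HS}. Linear independence over $\Q$ was recently applied to ReLU networks by Krishnan and Mossel \cite{KM}, who obtain a trade-off between size and depth. The main new point is the converse: whenever this argument fails, its failure supplies the identity (\ref{rec}), and this identity alone is enough to build a small network. For that step we apply recursively a change of variables known from the generalized von Neumann theorem of additive combinatorics, see \cite{GT}.

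The sections are arranged as follows. Section \ref{sec:rec} collects properties and examples of rational recurrences. Section \ref{sec:lower} contains the lower bounds, including those for graded meshes and Gauss--Legendre nodes. In Section \ref{sec:upper} we construct the networks and prove the dichotomy. Section \ref{sec:values} deals with prescribed function values.

\section{Functions with a rational recurrence}\label{sec:rec}

It is convenient to admit systems. Let $I$ be an open interval, let $\bpsi:I\to\R^s$ be analytic, and write
$$\Psi(x,h)=(\bpsi(x+h),\ldots,\bpsi(x+mh)).$$
We say that $\bpsi$ satisfies a rational recurrence if there are $m\ge2$ and real polynomials $V$ and $\mathbf U=(U_1,\ldots,U_s)$ in $ms$ variables such that
\begin{equation}\label{sys}
V(\Psi(x,h))\,\bpsi(x)=\mathbf U(\Psi(x,h))\qquad\text{whenever } x,\ x+mh\in I,
\end{equation}
and $v(x,h):=V(\Psi(x,h))$ does not vanish identically. For $s=1$, this is the precise meaning of (\ref{rec}). By analyticity, the property does not depend on the choice of $I$, and $m$ can always be increased. We denote by $\cR$ the set of analytic functions that are, on some open interval, a component of such a vector $\bpsi$. It will turn out that every function in $\cR$ satisfies a recurrence by itself.

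The first step of the next proof follows the classical argument of Weierstrass for functions with an addition theorem.

\begin{lemma}\label{mero}
Let $\bpsi$ satisfy $(\ref{sys})$.
\begin{enumerate}
\item[\textup{(a)}] The components of $\bpsi$ extend to meromorphic functions of finite order on $\C$, and $(\ref{sys})$ holds whenever none of $x,x+h,\ldots,x+mh$ is a pole.
\item[\textup{(b)}] Let $E\subset\R$ consist of the real poles of $\bpsi$ and of all real $x$ with $v(x,\cdot)\equiv0$. Then every compact interval contains only finitely many points of $E$.
\item[\textup{(c)}] If $s=1$, then $\bpsi$ satisfies a nontrivial algebraic differential equation.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We may assume $0\in I$. Then (\ref{sys}) holds near the origin of $\C^2$. Suppose that $\bpsi$ is meromorphic for $|x|<\rho$. On the convex domain
$$\Omega=\{(x,h)\in\C^2:\ |x+jh|<\rho,\ j=1,\ldots,m\}$$
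the quotient $\mathbf U(\Psi)/V(\Psi)$ is meromorphic. It equals $\bpsi(x)$ near the origin, so its derivative with respect to $h$ vanishes on $\Omega$. Locally it is therefore a meromorphic function of $x$ alone. The sections of $\Omega$ with fixed $x$ are connected, so these local functions define one meromorphic function on the projection of $\Omega$ to the $x$-plane. The choice $h=-x/m$ shows that this projection contains the disc $|x|<\rho m/(m-1)$. By iteration, $\bpsi$ extends to $\C$, and (\ref{sys}) persists by the identity theorem.

2. There is $\lambda\in(0,1/m)$ with $v(x,-\lambda x)\not\equiv0$, since otherwise $v$ would vanish on an open subset of $\R^2$. Thus $\bpsi(x)$ is a rational function of the vectors $\bpsi((1-j\lambda)x)$, $j=1,\ldots,m$. Let $T(\rho)$ be the sum of the Nevanlinna characteristics of the components. The standard estimates for sums, products and reciprocals \cite[Chapter 1]{Hayman} give $T(\rho)\le C\,T((1-\lambda)\rho)+C$. Hence $T$ grows at most like a power of $\rho$, which proves (a).

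3. Fix $x_0\in\R$. Choose a real $h_0$ such that no point $x_0+jh_0$, $j=1,\ldots,m$, is a pole. Then $v$ is analytic and not identically zero near $(x_0,h_0)$. After a small change of $h_0$, the function $v(\cdot,h_0)$ has only finitely many zeros near $x_0$. Since poles are isolated, (b) follows.

4. For $s=1$, (\ref{sys}) is a nontrivial polynomial relation between the values $\psi(x+jh)$, $j=0,\ldots,m$. We rewrite it as a relation between the forward differences of orders $j=0,\ldots,m$, which are of the form $h^j(\psi^{(j)}(x)+\cO(h))$. Give the $j$-th difference the weight $j$. For $h\to0$, the terms of lowest total weight yield a nontrivial polynomial relation between $\psi,\psi',\ldots,\psi^{(m)}$.
\end{proof}

\begin{example}\label{ex:yes}
A complex polynomial $q$ of degree less than $m$ satisfies
$$q(x)=\sum_{j=1}^m(-1)^{j-1}\binom mj q(x+jh).$$
The maps $z\mapsto z$, $z\mapsto e^z$ and $z\mapsto(\wp(z),\wp'(z))$ are homomorphisms from $\C$ to algebraic groups. Apply one of them to this identity, on an interval where no pole occurs. An integer combination in the group is a regular map, so it is locally a quotient of polynomials with nonzero denominator. After separating real and imaginary parts, we obtain systems (\ref{sys}) for $q$, $e^q$ and $(\wp\circ q,\wp'\circ q)$.

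Two systems can be joined by multiplying their denominators. A rational function of the components can be appended as a further component by substituting $\bpsi=\mathbf U/V$ into it. Hence $\cR$ is a field of meromorphic functions. It contains all real rational functions as well as $\cos x$, $\tanh x$, $x+e^x$, $e^{-x^2}$, $\sin x^2$ and the Jacobi function $\operatorname{sn}x$.
\end{example}

\begin{example}\label{ex:no}
The functions $\log x$, $\arctan x$, $\arcsin x$ and $x^\beta$ with $\beta\notin\Z$ have no meromorphic extension to $\C$, so they do not satisfy (\ref{rec}). For the same reason, an algebraic function satisfies (\ref{rec}) only if it is rational. The function $\tanh(\frac\pi2\sinh x)$, which generates the nodes of double exponential quadrature, is excluded because it has infinite order. The Gamma function is excluded by Lemma \ref{mero}(c) and H\"older's theorem.
\end{example}

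\section{Lower bounds for ReLU NN with prescribed breakpoints}\label{sec:lower}

\subsection{Breakpoints as rational functions of the parameters}

We collect the $p$ nonzero parameters of a network (\ref{DNN}) in a vector $\theta\in\R^p$.

\begin{lemma}\label{paths}
Let $x$ be a breakpoint of $f_L$. Then there are polynomials $A,B,\tilde A$ in $p$ variables with integer coefficients such that $B(\theta)\neq0$ and
$$x=\frac{A(\theta)}{B(\theta)},\qquad f_L(x)=\frac{\tilde A(\theta)}{B(\theta)}.$$
In each variable, $A$ and $B$ have degree at most $1$, and $\tilde A$ has degree at most $2$. The coefficients of $A$ and $B$ lie in $\{-1,0,1\}$.
\end{lemma}

\begin{proof}
On a small open interval on either side of $x$, the set of neurons with positive input is constant. There we have $f_L(t)=\mu^\pm t+\eta^\pm$. Expanding (\ref{DNN}) shows that $\mu^\pm$ and $\eta^\pm$ are sums, over paths through these neurons, of the products of the parameters along the path. No parameter occurs twice on a path, and different paths give different monomials. Since $f_L$ is continuous and $\mu^+\ne\mu^-$, we can take $B=\mu^+-\mu^-$, $A=\eta^--\eta^+$ and $\tilde A=\mu^+\eta^--\mu^-\eta^+$.
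\end{proof}

\begin{theorem}\label{degree}
Let $z_1,\ldots,z_N\in\R$, and let $d_k$ be positive integers with
$$d_k\le[\Q(z_1,\ldots,z_k):\Q(z_1,\ldots,z_{k-1})],\qquad k=1,\ldots,N,$$
where the field degrees may be infinite. Put $S=\sum_k(d_k-1)$. If the $z_k$ are breakpoints of a network $(\ref{DNN})$ with $p$ nonzero parameters, then
\begin{equation}\label{count}
d_1d_2\cdots d_N\le(S+1)^p.
\end{equation}
If the $z_k$ are values of the network at breakpoints, then $(\ref{count})$ holds with $2S$ in place of $S$.
\end{theorem}

\begin{proof}
The powers $1,z_k,\ldots,z_k^{d_k-1}$ are linearly independent over $\Q(z_1,\ldots,z_{k-1})$. Therefore the $d_1\cdots d_N$ products $\prod_kz_k^{e_k}$ with $0\le e_k<d_k$ are linearly independent over $\Q$. Write $z_k=A_k(\theta)/B_k(\theta)$ as in Lemma \ref{paths}, and multiply all products by the nonzero number $\prod_kB_k(\theta)^{d_k-1}$. We obtain the values at $\theta$ of the integer polynomials
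\begin{equation}\label{products}
\prod_{k=1}^NA_k^{e_k}B_k^{d_k-1-e_k},\qquad 0\le e_k<d_k.
\end{equation}
Hence these polynomials are linearly independent over $\Q$. They have degree at most $S$ in each variable, so they lie in a space of dimension $(S+1)^p$. For function values, the degrees are at most $2S$.
\end{proof}

The next lemma shows that the only obstacle to the choice $d_k=2$ for all $k$ is a rational recurrence.

\begin{lemma}\label{generic}
Let $g$ be analytic near $J$, and assume that $g$ does not satisfy a recurrence $(\ref{rec})$. Then for every $N\ge2$ and almost all $(a,h)\in G_N$, the numbers $y_k=g(a+kh)$ satisfy
$$y_k\notin\Q(y_{k+1},\ldots,y_{N-1}),\qquad k=0,\ldots,N-1.$$
\end{lemma}

\begin{proof}
Suppose that the assertion fails for $(a,h)$ and $k$. Put $x=a+kh$ and $m=N-1-k$. Then there are integer polynomials $U,V$ with
$$V\big(g(x+h),\ldots,g(x+mh)\big)\,g(x)-U\big(g(x+h),\ldots,g(x+mh)\big)=0,$$
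where the coefficient of $g(x)$ is nonzero at this point. For fixed $k,U,V$, the left-hand side is analytic in $(x,h)$ on a convex domain. It does not vanish identically, because this would be a recurrence for $g$ (for $m<2$, add unused variables). Its zero set therefore has measure zero. There are only countably many triples $(k,U,V)$.
\end{proof}

\begin{remark}
1. The bound (\ref{count}) cannot be avoided by passing to a limit of networks. If it is violated, then for each of the finitely many choices of $(A_k,B_k)_{k=1}^N$ the polynomials (\ref{products}) are linearly dependent. Such a dependence is a polynomial equation that holds for all breakpoint vectors of this type and fails at $(z_1,\ldots,z_N)$. Thus a whole neighborhood of this point is excluded. We have no useful estimate of its size.

2. For fixed depth $L$, the logarithm in the lower bound disappears. Indeed, $A_k$ and $B_k$ have total degree at most $L$. For $d_k=2$ we obtain $2^N\le\binom{NL+p}{p}$, and hence $p\ge c_LN$ with $c_L>0$.
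\end{remark}

\subsection{Graded meshes and Gauss--Legendre nodes}

Theorem \ref{degree} also applies to individual node sets.

\begin{example}
Consider the graded mesh $X=\{(k/N)^\beta:k=1,\ldots,N\}$, where $\beta>0$ is rational with denominator $w\ge2$ in lowest terms. Let $\ell_1<\cdots<\ell_n$ be the primes up to $N$ that do not divide $wN$, and put $z_k=(\ell_k/N)^\beta$. The field $\Q(z_1,\ldots,z_{k-1})$ is unramified at $\ell_k$, while $z_k$ has $\ell_k$-adic valuation $\beta\notin\Z$. So we can take $d_k=2$, and
$$\kappa(X)\ge\frac{n}{\log_2(n+1)}\ge c_\beta\frac N{(\log N)^2}$$
for large $N$. For integer $\beta$, we have $\kappa(X)=\Theta(\log N)$ by Corollary \ref{logcase} below.
\end{example}

For the Legendre polynomials, we need a large splitting field without knowing irreducibility. The local computation in the next proof is of a classical kind, see \cite{CH} and the references there. We also use the following theorem of Jones \cite{Jones}: a finite primitive permutation group that contains a nontrivial cycle with at least three fixed points contains the alternating group.

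\begin{theorem}\label{legendre}
Let $X$ be the set of zeros of the Legendre polynomial $\mathcal P_N$. Then
$$\big(\tfrac14-o(1)\big)N\le\kappa(X)\le3N.$$
\end{theorem}

\begin{proof}
1. Let $N$ be large and $n=\lfloor N/2\rfloor$. We have $2^N\mathcal P_N(x)=x^NF(x^{-2})$ with
$$F(y)=\sum_{j=0}^n(-1)^jc_jy^j,\qquad c_j=\frac{(2N-2j)!}{j!\,(N-j)!\,(N-2j)!}.$$
Let $\ell$ be a prime with $N+1<\ell<7N/5$, and put $e=e_\ell=(2N+1-\ell)/2$. Then $n/2<e\le n$. The $\ell$-adic valuation of $c_j$ is $1$ for $j<e$ and $0$ for $j\ge e$. By Hensel's lemma, $F=F_0F_1$ over $\Z_\ell$, where $F_0$ is an Eisenstein polynomial of degree $e$, and the leading and constant coefficients of $F_1$ are units.

The reduction of $\mathcal P_N$ modulo $\ell$ has degree less than $\ell$, does not vanish at $\pm1$, and satisfies
$$(1-x^2)\mathcal P_N''-2x\mathcal P_N'+N(N+1)\mathcal P_N=0.$$
At a zero of multiplicity $\nu\ge2$, the first term would have order exactly $\nu-2$ and the other terms would have higher order. So there is no multiple zero, and $F_1$ is squarefree modulo $\ell$.

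Consequently, the inertia group at $\ell$ fixes the zeros of $F_1$. Over the maximal unramified extension of $\Q_\ell$, the polynomial $F_0$ stays irreducible. Since $\ell\nmid e$, one of its zeros generates a cyclic extension of degree $e$. Thus the Galois group of $F$ over $\Q$ contains an $e_\ell$-cycle.

2. Choose one such cycle for each $\ell$, and let $H$ be the group they generate. Any two of the supports intersect, so $H$ is transitive on their union $Y$. By the prime number theorem, $n\ge|Y|\ge\max_\ell e_\ell=(\frac12-o(1))N$.

Suppose that $H$ preserves a partition of $Y$ into blocks of size $b$ with $2\le b\le|Y|/2$. Since $e_\ell>b$, each of our cycles moves a block. This block contains no fixed point, and the support of the cycle is the union of its images. Hence $b\mid e_\ell$, so all our primes are congruent to $2N+1$ modulo $2b$. If $2b>(\log N)^2$, this contradicts the prime number theorem. If $4\le2b\le(\log N)^2$, it contradicts the Siegel--Walfisz theorem, by which one residue class contains at most a fraction $\frac12+o(1)$ of these primes. So $H$ is primitive on $Y$.

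3. A prime $\ell$ close to $7N/5$ gives a cycle with at least three fixed points in $Y$. By the theorem of Jones,
$$[\Q(X):\Q]\ge|H|\ge|Y|!/2=N^{(1/2-o(1))N}.$$
We apply Theorem \ref{degree} to the nodes, with the exact degrees $d_k\le N$. Then $S+1\le N^2$, and therefore $[\Q(X):\Q]\le N^{2\kappa(X)}$. The upper bound is (\ref{trivial}).
\end{proof}

\section{ReLU NN with exponentially many prescribed breakpoints}\label{sec:upper}

The aim of this section is the following characterization.

\begin{theorem}\label{main}
Let $\varphi$ be real analytic near the compact interval $J$ and strictly monotone on $J$. The following statements are equivalent.
\begin{enumerate}
\item[\textup{(i)}] $\varphi$ satisfies a rational recurrence $(\ref{rec})$.
\item[\textup{(ii)}] $\varphi\in\cR$.
\item[\textup{(iii)}] There are $C,\gamma>0$ such that for all $N\ge2$ and all $(a,h)\in G_N$, some conventional network with at most $C(\log N)^\gamma$ parameters has exactly the breakpoint set $X_N(a,h)$.
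\item[\textup{(iv)}] For at least one $N\ge2$, the set of all $(a,h)\in G_N$ with
$$\kappa(X_N(a,h))<\frac N{\log_2(N+1)}$$
is not a null set.
\end{enumerate}
\end{theorem}

The main work lies in the implication from (ii) to (iii). We first express the $k$-th knot as a quotient of two short formulas in the binary digits of $k$. Then we turn these formulas into a network.

\subsection{Representation of the knots by formulas of small depth}

A \emph{formula} in $\bb=(b_1,\ldots,b_r)\in\{0,1\}^r$ is a binary tree whose inner nodes are additions or multiplications and whose leaves have the form $\alpha+\beta b_i$ with $\alpha,\beta\in\R$. Its \emph{depth} is the height of the tree. Replacing $b_i$ by $1-b_i$ or by a constant does not increase the depth. Every real function on $\{0,1\}^r$ is a sum of $2^r$ products of $r+1$ leaves, so it has a formula of depth at most
\begin{equation}\label{table}
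r+\lceil\log_2(r+1)\rceil.
\end{equation}
A recurrence reduces this depth to $\cO(\log r)$.

\begin{lemma}\label{formula}
Let $\bpsi$ satisfy $(\ref{sys})$, and let $E$ be the set in Lemma \ref{mero}. Assume that the affine function $\lambda(\bb)=c_0+\sum_{i=1}^rc_ib_i$, $r\ge1$, has real coefficients and takes no value in $E$ on $\{0,1\}^r$. Then there are formulas $\mathbf P=(P_1,\ldots,P_s)$ and $Q$ of depth at most $C\log(r+1)$ with
$$Q(\bb)\ne0,\qquad\bpsi(\lambda(\bb))=\frac{\mathbf P(\bb)}{Q(\bb)},\qquad\bb\in\{0,1\}^r.$$
The constant $C$ depends only on the recurrence.
\end{lemma}

\begin{proof}
1. For $r<m$ we take $Q=1$ and use (\ref{table}). For $r\ge m$ we split $\{1,\ldots,r\}$ into sets $S_1,\ldots,S_m$, each of size at least $\lfloor r/m\rfloor\ge r/(2m)$. With a real number $\eta$ to be chosen, put
$$u_j(\bb)=\sum_{i\in S_j}c_ib_i,\qquad h(\bb)=\eta-\sum_{j=1}^m\frac{u_j(\bb)}j.$$
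We will apply the recurrence with the variable step $h(\bb)$. Its $j$-th argument is
$$\lambda_j(\bb):=\lambda(\bb)+jh(\bb)=c_0+j\eta+\sum_{\nu=1}^m\Big(1-\frac j\nu\Big)u_\nu(\bb),$$
and this function does not depend on the variables indexed by $S_j$.

2. The set $E$ is countable. Since $\lambda(\bb)\notin E$, each meromorphic function $v(\lambda(\bb),\cdot)$ has only countably many zeros. We can therefore choose $\eta$ such that
$$\lambda_j(\bb)\notin E,\qquad v(\lambda(\bb),h(\bb))\ne0\qquad\text{for all $j$ and $\bb$}.$$
By induction on $r$, we have formulas with $\bpsi(\lambda_j(\bb))=\mathbf P^{(j)}(\bb)/Q^{(j)}(\bb)$. Let $d$ bound the degrees of $\mathbf U$ and $V$, and set
$$(\mathbf P,Q)=\big(Q^{(1)}\cdots Q^{(m)}\big)^d\cdot(\mathbf U,V)\Big(\frac{\mathbf P^{(1)}}{Q^{(1)}},\ldots,\frac{\mathbf P^{(m)}}{Q^{(m)}}\Big).$$
Then $Q(\bb)\neq0$ by the choice of $\eta$, and $\bpsi(\lambda(\bb))=\mathbf P(\bb)/Q(\bb)$ by (\ref{sys}).

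3. After cancellation of the denominators, $\mathbf P$ and $Q$ are fixed polynomials in the $\mathbf P^{(j)}$ and $Q^{(j)}$. So each level of the recursion adds a constant to the depth. It also reduces the number of variables to at most $1-1/(2m)$ times its previous value. Hence there are $\cO(\log(r+1))$ levels.
\end{proof}

\subsection{Construction of NN models with prescribed knots}

We describe networks by \emph{programs} acting on $w$ real registers. An instruction either overwrites one register by an affine function of all registers, or applies $\sigma$ to one register. Minima and maxima of two numbers take $\cO(1)$ instructions. If a hidden layer stores $\sigma(z)$ and $\sigma(-z)$ for each register $z$, then the contents of the registers after the next instruction are affine functions of this layer. Thus a program with $T$ instructions gives a conventional network of width $2w$ with $\cO(w^2T)$ parameters.

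A ReLU network cannot multiply two real variables. It can, however, multiply a bounded variable by the value of a formula.

\begin{lemma}\label{mult}
Let $Z$ be a formula of depth $\Delta$, and let $M>0$. There is a program with $\cO(2^\Delta)$ instructions and $\Delta+2$ auxiliary registers that leaves $\bb$ unchanged and replaces a register $u$ by a value $Z[\bb,u]$ such that
\begin{align*}
Z[\bb,u]&=Z(\bb)\,u&&\text{for }\bb\in\{0,1\}^r,\ |u|\le M,\\
Z[\bb,0]&=0&&\text{for }\bb\in[0,1]^r.
\end{align*}
\end{lemma}

\begin{proof}
For a leaf $Z=\alpha+\beta b_i$ we take
$$Z[\bb,u]=\alpha u+\beta\big(\sigma(u-M(1-b_i))-\sigma(-u-M(1-b_i))\big).$$
For a product, we run the programs of the two factors one after the other, with a sufficiently large bound $M$ for the second one. For a sum, we copy $u$ to one more register, apply one program to each copy and add the results. Both properties are preserved by these operations.
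\end{proof}

To enumerate $n\ge2$ objects, we put $r=\lceil\log_2n\rceil$ and
\begin{equation}\label{digits}
k(\bb)=\sum_{i=1}^r\omega_ib_i,\qquad\omega_i=2^{i-1}\ \ (i<r),\qquad\omega_r=n-2^{r-1}.
\end{equation}
Then $0\le k(\bb)\le n-1$. Given $k\in\{0,\ldots,n-1\}$, choose $b_r,b_{r-1},\ldots,b_1$ in this order, and set a digit to $1$ whenever the partial sum then stays at most $k$. After the first choice the remainder is less than $2^{r-1}$, so this rule produces a vector $\bb^k$ with $k(\bb^k)=k$.

The following theorem uses the fact that the zero of $Qt-P$ is $P/Q$. Placing a knot therefore requires no division.

\begin{theorem}\label{hats}
Let $\xi_0<\xi_1<\cdots<\xi_{3n-1}$, and let $B_k$ be the hat function of height $1$ with knots $\xi_{3k},\xi_{3k+1},\xi_{3k+2}$. Assume that $P_0,P_1,P_2,Q$ are formulas of depth at most $\Delta$ with
$$Q(\bb)>0,\qquad\xi_{3k(\bb)+\nu}=\frac{P_\nu(\bb)}{Q(\bb)},\qquad\nu=0,1,2,\quad\bb\in\{0,1\}^r.$$
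Put $W=(P_2-P_1)(P_1-P_0)$, which is positive on $\{0,1\}^r$, and let $Z$ be any formula of depth $\Delta'$. Then
\begin{equation}\label{sumhats}
f(t)=\sum_{k=0}^{n-1}Z(\bb^k)\,W(\bb^k)\,B_k(t),\qquad t\in\R,
\end{equation}
is computed by a program with $\cO(r+\Delta+\Delta')$ registers and $\cO(r2^\Delta+2^{\Delta'})$ instructions.
\end{theorem}

\begin{algorithm}[ht]
\caption{Evaluation of (\ref{sumhats})}\label{alg}
\small
\textbf{Input:} $t\in\R$.
\begin{enumerate}
\item Set $t:=\min\{\max\{t,\xi_0\},\xi_{3n-1}\}$.
\item For $i=r,r-1,\ldots,1$, put $\bb':=(0,\ldots,0,1,b_{i+1},\ldots,b_r)$ and compute
$$u:=Q[\bb',t]-P_0[\bb',1],\qquad b_i:=\min\{1,\sigma(1+u/\delta)\}.$$
\item Compute $u_0:=Q[\bb,t]-P_0[\bb,1]$, $u_2:=P_2[\bb,1]-Q[\bb,t]$ and
$$H(t,\bb):=\min\big\{(P_2-P_1)[\bb,u_0],\ (P_1-P_0)[\bb,u_2]\big\}.$$
\item Set $u:=\sigma\big(H(t,\bb)-K\sum_{i=1}^r\min\{b_i,1-b_i\}\big)$.
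\end{enumerate}
\textbf{Output:} $Z[\bb,u]$.
\end{algorithm}

\begin{proof}
1. We use Algorithm \ref{alg}, which has the stated size by Lemma \ref{mult}. Its first step does not change the value of (\ref{sumhats}), so let $t\in[\xi_0,\xi_{3n-1}]$. Each bound $M$ in Lemma \ref{mult} is chosen larger than the moduli of all arguments that occur at that place for such $t$ and binary $\bb$. We set
$$\delta=\min_{\bb\in\{0,1\}^r}Q(\bb)\cdot\min_{1\le k<n}(\xi_{3k}-\xi_{3k-1}).$$
Regarded as a function of independent variables $t$ and $\bb$, the quantity $H$ in Step 3 is CPL. Let $K$ be a Lipschitz constant of $H$ with respect to the $1$-norm. For binary $\bb$ and $k=k(\bb)$ we have
$$H(t,\bb)=Q(\bb)^2\min\big\{(\xi_{3k+2}-\xi_{3k+1})(t-\xi_{3k}),\ (\xi_{3k+1}-\xi_{3k})(\xi_{3k+2}-t)\big\},$$
and therefore
\begin{equation}\label{onehat}
\sigma(H(t,\bb))=W(\bb)\,B_{k(\bb)}(t).
\end{equation}

2. Let $t\in[\xi_{3k},\xi_{3k+2}]$ for some $k$. If the digits computed so far in Step 2 are binary, then $u=Q(\bb')(t-\xi_{3k(\bb')})$. This number is nonnegative if $k(\bb')\le k$, and at most $-\delta$ otherwise. Accordingly, $b_i=1$ or $b_i=0$. So Step 2 produces $\bb=\bb^k$. The sum in Step 4 vanishes, and by (\ref{onehat}) the output is $Z(\bb^k)W(\bb^k)B_k(t)=f(t)$.

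3. Let $t$ lie in none of these intervals, so that all $B_k(t)$ vanish. Step 2 produces some $\bb\in[0,1]^r$. If $\hat\bb$ is a nearest binary vector, then $\sum_i\min\{b_i,1-b_i\}=\|\bb-\hat\bb\|_1$. By the choice of $K$ and by (\ref{onehat}),
$$H(t,\bb)-K\|\bb-\hat\bb\|_1\le H(t,\hat\bb)\le0.$$
Thus Step 4 gives $u=0$, and the output is $Z[\bb,0]=0=f(t)$.
\end{proof}

\subsection{The dichotomy for analytic meshes}

\begin{proof}[Proof of Theorem \ref{main}]
1. Statement (i) implies (ii) by definition, and (iii) implies (iv) by taking $N$ large.

2. Assume that (i) fails. By Lemma \ref{generic}, for almost all $(a,h)$ we can apply Theorem \ref{degree} to the points of $X_N(a,h)$, in reverse order, with $d_k=2$. This gives $2^N\le(N+1)^p$ for $p=\kappa(X_N(a,h))$. Hence (iv) implies (i).

3. Assume (ii), and let $\varphi$ be a component of a vector $\bpsi$ satisfying (\ref{sys}). By Lemma \ref{mero}, $\bpsi$ is meromorphic on $\C$ and $E\cap J$ is finite. Write $\tau_k=a+kh$ and $x_k=\varphi(\tau_k)$. Reversing the grid if necessary, and so allowing $h<0$, we may assume that the $x_k$ increase.

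We partition $\{0,\ldots,N-1\}$ into $\cO(1)$ single indices and $\cO(1)$ runs of the form $\{k_0,\ldots,k_0+3n-1\}$, $n\ge2$, on which $\tau_k\notin E$. The constants do not depend on $N$, $a$ or $h$. For each run we apply Lemma \ref{formula} to the three affine functions
$$\lambda_\nu(\bb)=\tau_{k_0}+(3k(\bb)+\nu)h,\qquad\nu=0,1,2.$$
This represents the knots $\xi_{3k(\bb)+\nu}=\varphi(\lambda_\nu(\bb))$ as quotients $\tilde P_\nu/\tilde Q_\nu$. We pass to the common positive denominator $Q=(\tilde Q_0\tilde Q_1\tilde Q_2)^2$. Then Theorem \ref{hats} applies with $Z=1$, $r\le\lceil\log_2N\rceil$ and $\Delta=\cO(\log(r+1))$. It yields a sum of hat functions with positive heights and disjoint closed supports. Its breakpoints are exactly the knots of the run.

Finally, we add these functions and one term $\sigma(t-x_k)$ for each single index. The summands have disjoint breakpoint sets, so the sum has exactly the breakpoints $X_N(a,h)$. The whole program has $\cO(\log N)$ registers and $(\log N)^{\cO(1)}$ instructions. This proves (iii).
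\end{proof}

Every nonconstant analytic function is strictly monotone on some interval. So the theorem also shows that each function in $\cR$ satisfies a scalar recurrence (\ref{rec}).

For many standard meshes, the exponent $\gamma$ can be reduced to $1$. By an \emph{exponential polynomial} we mean a real-valued finite linear combination of functions $x^je^{\zeta x}$ with integers $j\ge0$ and $\zeta\in\C$.

\begin{corollary}\label{logcase}
If the function $\varphi$ in Theorem \ref{main} is a quotient of two exponential polynomials, then $\kappa(X_N(a,h))=\Theta(\log N)$ uniformly in $(a,h)\in G_N$. In particular, this holds for the Chebyshev nodes $\cos\frac{(2k+1)\pi}{2N}$, $k=0,\ldots,N-1$.
\end{corollary}

\begin{proof}
We repeat the construction, with the zeros of the denominator in place of $E$. Now $P_0,P_1,P_2,Q$ can be taken to be exponential polynomials in the index $k$. The three functions of $k$
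$$Qt-P_0,\qquad(P_2-P_1)(Qt-P_0),\qquad(P_1-P_0)(P_2-Qt)$$
lie in a translation invariant space whose dimension is bounded in terms of $\varphi$. We store their coordinates, which are affine in $t$, in a vector $\mathbf w$ of $\cO(1)$ registers.

As soon as $b_i$ is known, we replace $\mathbf w$ by $\mathbf w+b_i(\mathbf T_i\mathbf w-\mathbf w)$, where $\mathbf T_i$ represents translation by $\omega_i$. The multiplication by $b_i$ is done by Lemma \ref{mult}. The quantities in Steps 2 and 3 of Algorithm \ref{alg} are values of the stored functions at $\omega_i$ and at $0$, so they are linear in $\mathbf w$. The sum in Step 4 is accumulated in one register. The resulting function $H(t,\bb)$ is again CPL and satisfies (\ref{onehat}), so the proof of Theorem \ref{hats} applies unchanged. The program has $\cO(1)$ registers and $\cO(\log N)$ instructions. The lower bound is (\ref{trivial}).
\end{proof}

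Theorem \ref{legendre} and Corollary \ref{logcase} show that node sets with the same limit distribution can lie at opposite ends of the range (\ref{trivial}).

\section{ReLU NN with prescribed breakpoints and function values}\label{sec:values}

To prescribe the heights of the hat functions as well, we have to divide by a formula. We do this by storing one reciprocal for each block of about $2^{r/2}$ values, in the spirit of the simultaneous inversion of Montgomery \cite{Montgomery}.

\begin{lemma}\label{division}
Let $D$ be a formula of depth $\Delta$ without zeros on $\{0,1\}^r$. Then $1/D$ agrees on $\{0,1\}^r$ with a formula of depth at most $r/2+\Delta+\cO(\log(r+1))$.
\end{lemma}

\begin{proof}
Split $\bb=(\bb',\bb'')$ into parts of lengths $\lfloor r/2\rfloor$ and $r''=\lceil r/2\rceil$, and let $\oplus$ denote componentwise addition modulo $2$. With $\mathbf c$ ranging over $\{0,1\}^{r''}$, we have
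$$\frac1{D(\bb)}=Y(\bb')\prod_{\mathbf c\ne\mathbf 0}D(\bb',\bb''\oplus\mathbf c),\qquad Y(\bb'):=\prod_{\mathbf c}\frac1{D(\bb',\mathbf c)}.$$
We represent $Y$ by (\ref{table}). Each of the other factors has depth $\Delta$, and a balanced tree of height $r''$ multiplies them.
\end{proof}

Let $\varphi$ be as in Theorem \ref{main}, and let $g$ be analytic near $J$. For $(a,h)\in G_N$ put $\tau_k=a+kh$, $x_k=\varphi(\tau_k)$ and $y_k=g(\tau_k)$. We denote by $s_N$ the CPL spline with $s_N(x_k)=y_k$ that is affine between consecutive points $x_k$ and constant on the two unbounded intervals. For $\varphi(x)=x$, this is the usual interpolant of $g$ at equidistant points.

\begin{theorem}\label{values}
Assume that $g$ is not an affine function of $\varphi$.
\begin{enumerate}
\item[\textup{(a)}] If both $\varphi$ and $g$ satisfy a rational recurrence, then there are $C,\gamma>0$ such that for all $N\ge2$ and all $(a,h)\in G_N$, the spline $s_N$ is the output of a conventional network with at most $C\sqrt N(\log N)^\gamma$ parameters.
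\item[\textup{(b)}] Otherwise, for all $N\ge2$ and almost all $(a,h)\in G_N$, every network $(\ref{DNN})$ with output $s_N$ has at least $N/\log_2(2N+1)$ nonzero parameters.
\end{enumerate}
\end{theorem}

\begin{proof}
1. In case (a), the vector $\bpsi=(\varphi,g)$ satisfies (\ref{sys}). Let $E$ be its exceptional set, and assume again that the $x_k$ increase. Write $s_N=\sum_ky_k\Lambda_k$ in the nodal basis. For all but $\cO(1)$ indices we have $0<k<N-1$ and $\tau_{k-1},\tau_k,\tau_{k+1}\notin E$. Apart from $\cO(1)$ further indices, these form $\cO(1)$ arithmetic progressions with difference $3$ and length at least $2$. Each omitted term $y_k\Lambda_k$ takes $\cO(1)$ instructions.

Along one progression, the $\Lambda_k$ are hat functions with disjoint closed supports. As in the proof of Theorem \ref{main}, Lemma \ref{formula} provides formulas $P_0,\ldots,P_3,Q$ of depth $\cO(\log(r+1))$ such that $Q>0$, the knots are $P_0/Q$, $P_1/Q$, $P_2/Q$, and the required height is $P_3/Q$. By Lemma \ref{division}, the function $Z=P_3/(QW)$ has a formula of depth $\Delta'\le r/2+\cO(\log(r+1))$. Theorem \ref{hats} now gives the sum of the terms $y_k\Lambda_k$ over the progression, with $\cO(\log N)$ registers and $\sqrt N(\log N)^{\cO(1)}$ instructions. This proves (a).

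2. For (b), we first check that all $x_k$ are breakpoints of $s_N$ for almost all grids. The determinant that tests whether the points $(\varphi,g)$ at $x-h$, $x$, $x+h$ are collinear equals
$$h^3\big(\varphi'(x)g''(x)-\varphi''(x)g'(x)\big)+\cO(h^4).$$
It does not vanish identically, since $g$ is not an affine function of $\varphi$. Also $g(x+h)-g(x)\not\equiv0$. The zero sets of these analytic functions have measure zero, which settles the interior knots and the two outer knots, respectively.

Now apply Lemma \ref{generic} to whichever of $\varphi$ and $g$ has no recurrence. Theorem \ref{degree}, used for the breakpoints or for the values with $d_k=2$, gives $2^N\le(2N+1)^p$.
\end{proof}

\begin{example}
Let $\varphi(x)=x$ and $g=\sum_jp_je^{q_j}$, a finite sum with real polynomials $p_j,q_j$. In this case no division is needed. We can take $Q=1$, so that $W=h^2$ is constant. For an affine function $\lambda$, expand $q_j(\lambda(\bb))=\sum_Sc_Sb_S$, where $b_S=\prod_{i\in S}b_i$ and $|S|\le\deg q_j$. Then
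$$e^{q_j(\lambda(\bb))}=\prod_S\big(1+(e^{c_S}-1)b_S\big).$$
Hence $Z=g(\lambda(\bb))/h^2$ has depth $\cO(\log(r+1))$, and every equidistant interpolant of $g$ is represented exactly with $(\log N)^{\cO(1)}$ parameters. The construction for $x^2$ in \cite{Yarotsky} thus has an exact counterpart for all polynomials, for $e^x$ and for $e^{-x^2}$. By Theorem \ref{values}(b), it has none for $\sqrt x$, $\log x$ or $\arctan x$ on almost every grid.
\end{example}

\begin{remark}
Three questions remain open. We do not know whether the factor $1/\log N$ in the lower bounds can be removed for unrestricted depth. We do not know whether the exponent $1/2$ in Theorem \ref{values}(a) is optimal, even for $\varphi(x)=x$ and $g(x)=1/x$. Finally, Section \ref{sec:rec} gives necessary conditions and sufficient conditions for (\ref{rec}), but no explicit list of all its solutions.
\end{remark}

\end{document}
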